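# Šidák's Bound for Rank Screening under Arbitrary Dependence, Beyond the Range of Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile-adaptive screening keeps a predictor when its rank statistic exceeds the upper $1/p$ point of a chi-square law. For independent null predictors and an accurate chi-square tail, a false discovery then occurs with probability about $1-e^{-1}$. We show that, asymptotically, no dependence among the predictors can raise this probability. Each null predictor need only be continuous and independent of the response on its own. For the one-versus-rest statistic, the bound $1-e^{-1}+o(1)$ holds whenever $p$ and the smaller group size $m$ tend to infinity, at any relative rate. With exact critical values, Šidák's correction is asymptotically valid if $p\to\infty$ and $\log p=o(m)$, although Gaussian approximation fails once $\log p\gg\sqrt{m\log m}$. Both results rest on an inequality for standardized sums and nondegenerate second-order U-statistics with bounded terms. If $p\to\infty$, $\log p=o(n)$, and $p$ such tests have levels at most $p^{-\gamma}$ for a fixed $\gamma>0$, then the probability of no rejection is at least its value under independence, minus $o(1)$. In this inequality, $o(n)$ cannot be replaced by $O(n)$.

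**Keywords:** ultra-high dimensionality; variable screening; false discovery; Šidák's inequality; rank statistics

## 1. Introduction

Marginal screening examines $p$ predictors one at a time, and is intended for problems in which $\log p$ grows like a power of the sample size $n$ [1]. Rank-based utilities free the procedure from a regression model [2], and null distributions allow the cutoff to be chosen by multiple testing [3]. Yuan et al. (2023) [4] cut the response into quantile slices and compare each slice with the rest by a Wilcoxon-type statistic. They keep a predictor when its statistic exceeds the upper $1/p$ point of $\chi_1^2$. Their Theorem 3 states that the number FD of false discoveries has limiting mean and variance one, and that $\Pr(\mathrm{FD}>0)\to1-e^{-1}$. The proof multiplies marginal probabilities, so it treats the null statistics as independent.

Duplicating predictors lowers $\Pr(\mathrm{FD}>0)$. *Can any dependence raise it?* The union bound gives no information, since $p$ events of probability $1/p$ may partition the sample space. The question is whether an exponentially large family of predictors can be arranged so that its rejection events overlap less than independent ones do.

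For two-sided Gaussian tests, Šidák (1967) [5] and Khatri (1967) [6] showed that this is impossible, and Royen (2014) [7] covered chi-square statistics. Recent applications to normal means include Jin et al. (2026) [8] and Datta and Dey (2026) [9]. For other statistics, the available route is Gaussian approximation over rectangles [10]. With bounded summands and arbitrary covariance, that approximation holds for $\log p=o(n^{1/3})$, and Chernozhukov et al. (2026) [11] show that this range cannot be enlarged in general. Hoehner and Kur [12] met the constant $1-e^{-1}$ in a related geometric problem, for $p$ antipodally placed caps on a sphere in $\mathbb R^n$. Their reduction to Šidák's inequality requires $\log p=o(\sqrt n)$.

In this paper, we prove an asymptotic Šidák inequality throughout the range $\log p=o(n)$, for sums and U-statistics with bounded terms and tests of polynomially small level. No condition is placed on the dependence among the statistics, and one-sided tests are allowed. For rank screening, it follows that the three equalities of [4] become inequalities valid under every dependence structure.

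The proof resamples a fraction of order $1/\log p$ of the observations. Only boundedly many statistics are close enough to their thresholds to matter. Their increments obey the ordinary finite-dimensional central limit theorem as soon as $n/\log p\to\infty$. A Gaussian inequality can therefore be applied conditionally, even when the statistics themselves have far from Gaussian tails. Exchangeable pairs are due to Stein [13]. The idea that invariance under a random evolution forces an exponential intensity and Poisson-like counts goes back to Liggett (1978) [14] and Ruzmaikina and Aizenman (2005) [15], whose particles move independently.

Section 2 introduces the statistics and the general inequality. Section 3 applies it to false discovery control. Section 4 examines sharpness through examples, and Section 5 concludes. The proofs are collected in Appendix A.

## 2. Screening Utility

### 2.1. Rank Statistics on Quantile Slices

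Let $(Y_i,X_{i1},\dots,X_{ip})$, $i\le n$, be independent copies of $(Y,X_1,\dots,X_p)$, with $Y$ continuous. Sample quantiles of $Y$ divide the observations into $K$ slices of fixed sizes $n_1,\dots,n_K$. Call $X_j$ *null* if it is continuous and independent of $Y$. Nothing is assumed about the joint law of the null predictors, and they need not be jointly independent of $Y$.

Let $R_j\in\mathbb R^n$ be the rank vector of the $j$-th predictor. We consider statistics of the form

$$H_j=\frac{12\,|\Pi R_j|^2}{n(n+1)}.\tag{1}$$

Here $\Pi$ is an orthogonal projection of rank $d$ that depends only on the responses, annihilates constant vectors, and has diagonal entries at most $1/m$. Three choices are of interest.

* Projection onto the centered indicator of slice $k$ gives the one-versus-rest statistic $\hat v_{jk}$ of [4], with $d=1$ and $m=\min(n_k,n-n_k)$.
* Projection onto all centered slice indicators gives the Kruskal–Wallis statistic, with $d=K-1$ and $m=\min_k n_k$. For equal slices, this is the statistic $\hat v_j$ of [4].
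* Projection onto the centered ranks of $Y$ gives Spearman's statistic, with $d=1$ and $m=n/3$.

We condition on the responses throughout. Let $F_j$ be the distribution function of $X_j$, and put $U_{ij}=F_j(X_{ij})$ for null $j$. The rows $(U_{ij})_j$ are then independent, and every entry is uniform on $[0,1]$. Our bounds are uniform over such arrays, so they also hold unconditionally.

**Remark 1.** The hypotheses in [4] are phrased through conditional independence, which does not imply marginal independence in general. We use marginal independence, under which (1) has its usual null distribution.

**Lemma 1.** *For a null predictor, with the index $j$ omitted, $H=n|W|^2/(n+1)$, where*

$$W=\sum_i\psi_i(U_i)+\sum_{i<r}g_{ir}(U_i,U_r)\in\mathbb R^d.$$

*The first sum has mean zero and covariance $I_d$, and each $g_{ir}$ integrates to zero in either argument. Moreover, $\sup|\psi_i|^2\le3/m$ and $\sum_{i<r}\sup|g_{ir}|^2\le3/m$.*

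This is Hoeffding's decomposition with explicit bounds. It is verified in Appendix A.1.

### 2.2. Asymptotic Properties of the Rejection Count

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Limits are taken as $n\to\infty$.

**Lemma 2** (One-Sided Gaussian Bound). *Let $Z_1,\dots,Z_J$ be jointly Gaussian standard normal variables with any correlation matrix. Put $b(r)=r+\varphi(r)/\Phi(r)$. For all real $r_1,\dots,r_J$,*

$$\Pr\{Z_j\le b(r_j)\text{ for all }j\}\ge\prod_j\Phi(r_j).$$

*Consequently, for each $\eta>0$ there is $t_0$, depending only on $\eta$, such that*

$$\Pr\{Z_j\le t_j\text{ for all }j\}\ge\exp\Big\{-(1+\eta)\sum_j\bar\Phi(t_j)\Big\}\quad\text{if }\min_jt_j\ge t_0.\tag{2}$$

We claim no novelty for Lemma 2. It belongs to the nonsymmetric correlation inequalities of Szarek and Werner (1999) [16] and Nakamura and Tsuji (2025) [17]. The function $b$ and the centering of half-lines by exponential tilts are used by Mulgund (2026) [18]. Appendix A.2 gives a short direct proof.

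The next lemma concerns a sequence of random vectors $T=(T_j)$, where test $j$ rejects if $T_j\ge0$. It uses the following resampling property.

**(R)** There is a constant $C_0$ such that, for every $L>0$, one can find:

* numbers $L_j\in[L,C_0L]$;
* a vector $T'$ such that $(T,T')$ is exchangeable;
* a $\sigma$-field $\mathcal F\supseteq\sigma(T)$ and vectors $\zeta_i=(\zeta_{ij})_j$, $i\le n$, that are independent and centered given $\mathcal F$.

Put $S_j=\sum_i\zeta_{ij}$, $\sigma_j^2=\sum_i\mathbb E(\zeta_{ij}^2\mid\mathcal F)$ and $\beta_j=\sum_i\mathbb E(|\zeta_{ij}|^3\mid\mathcal F)$. For each fixed $M\ge0$, it is required that

$$T_j'-T_j+L_j-S_j\to0,\qquad\sigma_j^2-2L_j\to0,\qquad\beta_j\to0\tag{3}$$

in probability conditionally on $\{T_j\ge-M\}$, uniformly in $j$.

**Lemma 3** (Resampling Bound). *Suppose that (R) holds and $q_j=\Pr(T_j\ge0)>0$ for all $j$. Then:*

*(i) $\Pr(T_j\ge u)/q_j\to e^{-u}$ uniformly in $j$, for each real $u$;*

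*(ii) $\Pr(T_j<0\text{ for all }j)\ge\exp(-\sum_jq_j)-o(1)$.*

Lemma 3 is proved in Appendix A.3. Each limit in (3) involves only one statistic, so no information about their dependence is needed.

Now let $\xi_1,\dots,\xi_n$ be independent observations, not necessarily identically distributed. Consider at most $p$ statistics $W_j\in\mathbb R^d$, with $d$ fixed. Test $j$ rejects when $\rho_j(W_j)\ge x_j$, for a nonrandom $x_j>0$. Here $\rho_j(w)=|w|$, or, for a one-sided test with $d=1$, $\rho_j(w)=\max(w,0)$. Let $q_j$ be the rejection probability, $N$ the number of rejections, and $\lambda=\mathbb EN=\sum_jq_j$. We impose four conditions.

**(C1)** $W_j=V_j+D_j$, where $V_j=\sum_i\psi_{ij}(\xi_i)$ and $D_j=\sum_{i<r}g_{irj}(\xi_i,\xi_r)$. Each $\psi_{ij}(\xi_i)$ has mean zero, $\operatorname{Cov}(V_j)=I_d$, and each $g_{irj}$ has mean zero in either argument when the other is fixed.

**(C2)** $\sup|\psi_{ij}|\le\delta$ and $\sum_{i<r}\sup|g_{irj}|^2\le\delta^2$ for all $i$ and $j$.

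**(C3)** $p\to\infty$ and $\delta^2\log p\to0$.

**(C4)** $\max_jq_j\le p^{-\gamma}$ for a fixed $\gamma\in(0,1]$.

Conditions (C1) and (C2) cover standardized means and second-order U-statistics whose terms are bounded and whose linear parts have variance bounded away from zero. For these, $\delta\asymp n^{-1/2}$, and (C3) reads $\log p=o(n)$. By Lemma 1, they cover (1) with $\delta^2=3/m$. Condition (C4) includes levels of order $1/p$ and permits unequal levels.

**Theorem 1** (Asymptotic Šidák Inequality). *Under (C1)–(C4), for every fixed $z\in[0,1)$,*

$$\mathbb Ez^N\ge e^{-(1-z)\lambda}-o(1).\tag{4}$$

*In particular,*

$$\Pr(N=0)\ge e^{-\lambda}-o(1)\ge\prod_j(1-q_j)-o(1).\tag{5}$$

*If $\lambda$ is bounded, then also $\operatorname{Var}(N)\ge\lambda-o(1)$.*

The proof is in Appendix A.4. The theorem applies to every sequence of joint laws, so its error terms are uniform over dependence structures. The $q_j$ are the true levels, which may differ from their Gaussian approximations by unbounded factors.

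## 3. False Discovery Control

### 3.1. The Adaptive Threshold

Let $x>0$ solve $\Pr(\chi_d^2\ge x^2)=1/p$. Let FD be the number of null predictors with $H_j\ge x^2$, and let $q$ be the common null probability of this event.

**Theorem 2** (Adaptive Threshold under Arbitrary Dependence). *Let $H_j$ be either the one-versus-rest statistic with $m\to\infty$, or the Kruskal–Wallis statistic with $K$ fixed and $\min_kn_k/n$ bounded away from zero. Let $p\to\infty$ at any rate. Then, uniformly over the joint law of the predictors,*

$$\mathbb E(\mathrm{FD})\le pq\le1+o(1),\qquad\operatorname{Var}(\mathrm{FD})\ge\mathbb E(\mathrm{FD})-o(1).$$

*Moreover, with the supremum taken over all joint laws,*

$$\sup\Pr(\mathrm{FD}>0)=1-(1-q)^p+o(1)\le1-e^{-1}+o(1).\tag{6}$$

Appendix A.5 contains the proof. The quantity $1-(1-q)^p$ is the exact value for $p$ independent null predictors. Independence is therefore asymptotically the worst case, with no restriction on the growth of $p$.

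### 3.2. A Prespecified Family-Wise Level

The null distribution of (1) is determined by $\Pi$, so exact critical values are available.

**Theorem 3** (Validity of Šidák's Correction). *Consider at most $p$ tests of the form (1), applied to null predictors. The tests may use different projections, of fixed rank $d$ and with diagonal entries at most $1/m$. Fix $\alpha\in(0,1)$, and let every test have true level at most $1-(1-\alpha)^{1/p}$. If $p\to\infty$ and $\log p=o(m)$, then, uniformly over the joint law of the predictors,*

$$\Pr(\text{at least one test rejects})\le\alpha+o(1).$$

The proof is in Appendix A.6. A predictor may enter several tests, so the theorem also controls all predictor–slice pairs together, with $p$ counting the pairs.

## 4. Examples

**Example 1** (The bounds are attained). In Theorem 2, let $p$ grow slowly enough that $pq\to1$, which is possible by the central limit theorem. Take $p/r$ independent null predictors and repeat each one $r$ times, with $r$ fixed. Then $\mathrm{FD}/r$ is binomial, and

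$$\mathbb E(\mathrm{FD})\to1,\qquad\operatorname{Var}(\mathrm{FD})\to r,\qquad\Pr(\mathrm{FD}>0)\to1-e^{-1/r}.$$

The case $r=1$ attains every bound. For $r>1$, the last two inequalities are strict.

**Example 2** (Gaussian approximation fails inside the range). Use the one-versus-rest statistic with $p$ independent null predictors and $\sqrt{m\log m}\ll\log p\ll m$. Inequality (A7) below and Mills' ratio give

$$pq\le C\sqrt{\log p}\,\exp\{-c(\log p)^2/m\}\to0.$$

Thus $\Pr(\mathrm{FD}>0)\to0$, whereas the Gaussian vector with the same covariance gives $1-e^{-1}$. Theorem 3 holds in this range, so it cannot be obtained by Gaussian approximation over rectangles.

**Example 3** (The growth condition). Let the $\xi_i$ be independent uniform signs. For $s\in\{-1,1\}^n$ with $s_1=1$, reject when $|n^{-1/2}\sum_is_i\xi_i|\ge\sqrt n$. There are $p=2^{n-1}$ tests, each of level $1/p$, and exactly one always rejects. Conditions (C1), (C2) and (C4) hold, and $\delta^2\log p\to\log2$. Yet $\Pr(N=0)=0$. Hence (C3) cannot be weakened to boundedness of $\delta^2\log p$.

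## 5. Conclusions

The constant $1-e^{-1}$ of quantile-adaptive screening is the asymptotic worst case over all dependence structures among null predictors. The inequality behind it requires Gaussian behavior only of small perturbations of the statistics, which is why it reaches $\log p=o(n)$.

Our argument gives no rate of convergence, and it does not treat levels larger than a negative power of $p$. Example 3 concerns sums of signs. We do not know whether Theorem 3 for rank tests persists when $\log p$ is a small positive multiple of $m$.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $j$.

### Appendix A.1. Proof of Lemma 1

Write $\Pi=\Gamma\Gamma^\top$, where $\Gamma$ has orthonormal columns and rows $v_i\in\mathbb R^d$. Then $\sum_iv_i=0$, $\sum_iv_iv_i^\top=I_d$ and $|v_i|^2\le1/m$. Set $W=\sqrt{12}\,n^{-1}\sum_iv_iR_i$, so that $H=n|W|^2/(n+1)$.

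The function $h(u,w)=I(w<u)-\tfrac12-u+w$ is antisymmetric off the diagonal and bounded by $1/2$. It integrates to zero in either argument. Almost surely,

$$R_i=\frac{n+1}2+nU_i-\sum_rU_r+\sum_{r\ne i}h(U_i,U_r).$$

This gives the decomposition, with

$$\psi_i(u)=\sqrt{12}\,v_i(u-\tfrac12),\qquad g_{ir}=\sqrt{12}\,n^{-1}(v_i-v_r)h.$$

The bounds follow from $\sum_{i<r}|v_i-v_r|^2=nd$ and $d=\sum_i|v_i|^2\le n/m$. ∎

### Appendix A.2. Proof of Lemma 2

Let $Z$ be standard normal. We have $b(r)=\mathbb E(r-Z\mid Z\le r)>0$ and $b'(r)=\operatorname{Var}(Z\mid Z\le r)>0$.

Write $Z_j=\langle e_j,G\rangle$, with unit vectors $e_j$ and a standard Gaussian vector $G$ in $\mathbb R^J$. Put $t_j=b(r_j)$ and

$$\mathcal K_j=\{y:\langle e_i,y\rangle\le t_i\text{ for }i\le j\},\qquad I_j(a)=\mathbb E\big(e^{\langle a,G\rangle};G\in\mathcal K_j\big),$$

with $\mathcal K_0=\mathbb R^J$. Since $\inf I_0=1$ and $I_J(0)$ is the probability in question, it suffices to prove

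$$\inf I_j\ge\Phi(r_j)\inf I_{j-1}.$$

The set $\mathcal K_j$ contains a neighborhood of the origin, so $I_j$ attains its minimum at some $a$. Let $S$ be the $e_j$-coordinate of an $N(a,I_J)$ vector conditioned to lie in $\mathcal K_{j-1}$, where $I_J$ here denotes the identity matrix. Then

$$I_j(a)=I_{j-1}(a)\Pr(S\le t_j),$$

and $\nabla I_j(a)=0$ gives $\mathbb E(S\mid S\le t_j)=0$.

By Prékopa's theorem that marginals preserve log-concavity [19], the density of $S$ is $\varphi$ times a log-concave function. By Caffarelli's contraction theorem [20], the increasing map $\tau$ for which $\tau(Z)$ has the law of $S$ is therefore 1-Lipschitz.

If $\Pr(S\le t_j)=1$, we are done. Otherwise write $\Pr(S\le t_j)=\Phi(w)$, so that $\tau(w)=t_j$. Then

$$b(r_j)=t_j=\mathbb E\{\tau(w)-\tau(Z)\mid Z\le w\}\le b(w).$$

Hence $w\ge r_j$, as required.

Finally, $r\{b(r)-r\}\to0$ as $r\to\infty$. Therefore $-\log\Phi(r)\sim\bar\Phi(b(r))$, which gives (2). ∎

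### Appendix A.3. Proof of Lemma 3

**Part (i).** Fix $M\ge0$ and any sequence $j=j_n$, and omit $j$. Let $Q=\Pr(\cdot\mid T\ge-M)$. Along a subsequence, the law of $T$ under $Q$ converges to a law $\mu$ on $[-M,\infty]$.

Given $L$, pass to a further subsequence on which $L_j\to L'\ge L$. The conditioning event belongs to $\mathcal F$. By (3) and the Berry–Esseen inequality applied given $\mathcal F$,

$$(T,\,T'-T)\Rightarrow\mu\otimes N(-L',2L')\quad\text{under }Q.$$

By exchangeability, the law of $(T,T')$ under $Q$ is symmetric on $[-M,\infty)^2$. We use this three times.

First, for $s>0$,

$$Q(T\le-M+s,\ T'\ge-M)=Q(-M\le T'\le-M+s).$$

In the limit, $\mu(\{-M\})\bar\Phi(\sqrt{L'/2})\le s/\sqrt{4\pi L'}$. Letting $s\downarrow0$ shows that $\mu(\{-M\})=0$.

Second, $Q(-M\le T'<T)=Q(T'>T)$. In the limit,

$$\mu(\{\infty\})\,\Phi(\sqrt{L'/2})\le\bar\Phi(\sqrt{L'/2}).$$

As $L$ is arbitrary and $\mu$ does not depend on it, $\mu(\{\infty\})=0$.

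Third, let $k$ be the density of $N(-L',2L')$. The measure $\mu(du)\,k(w-u)\,dw$ is symmetric on $(-M,\infty)^2$. Since $e^{t/2}k(t)$ is positive and even, the measure $e^u\mu(du)\,dw$ is symmetric too. Thus $\mu(du)=e^{-(u+M)}du$.

It follows that $\Pr(T\ge u)/\Pr(T\ge-M)\to e^{-(u+M)}$ for $u\ge-M$. Dividing by the case $u=0$ proves (i).

**Part (ii).** By passing to subsequences, we may assume that $\lambda=\sum_jq_j$ is bounded, since the claim is trivial when $\lambda\to\infty$. Fix $\eta\in(0,1/3)$ and take $t_0$ from (2). Choose $L$ such that

$$\sqrt{L/2}\ge t_0,\qquad2\bar\Phi(\sqrt{L/2})\le\eta.$$

For $\Delta\sim N(-L',2L')$ with $L'\in[L,C_0L]$, we have

$$\int_{-\infty}^\infty e^{-u}\Pr(u+\Delta>\eta)\,du=\mathbb Ee^{\Delta-\eta}=e^{-\eta}.$$

The integral over $u>0$ is at most $\mathbb E\min(1,e^\Delta)=2\bar\Phi(\sqrt{L'/2})\le\eta$. Hence we can fix $M$ so large that, for all such $L'$,

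$$\theta(L'):=\int_{-M}^0e^{-u}\Pr(u+\Delta>\eta)\,du\in[1-3\eta,1].$$

Let $\kappa_n\to0$ slowly enough that the event $\{|\sigma_j^2-2L_j|\le\kappa_n,\ \beta_j\le\kappa_n\}$ has probability tending to one given $\{T_j\ge-M\}$, uniformly in $j$. Let $\mathcal J$ be the set of $j$ for which this event occurs and $-M\le T_j<0$. The set $\mathcal J$ is $\mathcal F$-measurable. Define

$$t_j=\frac{L_j+\eta-T_j}{\sqrt{2L_j}},\qquad B_j=\Big\{j\in\mathcal J,\ \frac{S_j}{\sqrt{2L_j}}>t_j\Big\},\qquad\Lambda=\sum_{j\in\mathcal J}\bar\Phi(t_j).$$

Note that $t_j\ge t_0$ for $j\in\mathcal J$. Part (i) and the Berry–Esseen inequality give, uniformly in $j$,

$$\Pr(B_j)=\mathbb E\{\bar\Phi(t_j);\,j\in\mathcal J\}+o(q_j)=\{\theta(L_j)+o(1)\}q_j.$$

In particular, $\mathbb E\Lambda\le\lambda+o(1)$. Part (i) also gives $\mathbb E|\mathcal J|\le e^M\lambda+o(1)$.

On $B_j$ we have $T_j-L_j+S_j>\eta$, so (3) yields $\Pr(B_j\cap\{T_j'<0\})=o(q_j)$. Since $\Pr(T_j'\ge0)=q_j$, it follows that

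$$\Pr(\{T_j'\ge0\}\setminus B_j)\le\{3\eta+o(1)\}q_j.$$

The vectors $T$ and $T'$ have the same law. Summing over $j$, we obtain

$$\Pr(T_j<0\text{ for all }j)\ge\Pr\Big(\bigcap_jB_j^c\Big)-3\eta\lambda-o(1).\tag{A1}$$

Fix an integer $J_0$ and condition on $\mathcal F$, on the event $|\mathcal J|\le J_0$. The distribution function of $(S_j/\sqrt{2L_j})_{j\in\mathcal J}$ is uniformly within a deterministic $o(1)$ of that of a Gaussian vector with unit variances and the same correlations. Indeed, along any sequence of realizations, we may extract a subsequence with constant dimension and convergent correlation matrices. Lyapunov's theorem and the Cramér–Wold device give a Gaussian limit. Its marginals are standard normal, so its distribution function is continuous even if its covariance is singular, and the convergence is uniform.

By (2), therefore, on $\{|\mathcal J|\le J_0\}$,

$$\Pr\Big(\bigcap_jB_j^c\ \Big|\ \mathcal F\Big)\ge e^{-(1+\eta)\Lambda}-o(1).$$

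Jensen's and Markov's inequalities now give

$$\Pr\Big(\bigcap_jB_j^c\Big)\ge e^{-(1+\eta)\lambda}-\frac{e^M\lambda}{J_0}-o(1).$$

Insert this in (A1). Let $n\to\infty$, then $J_0\to\infty$, then $\eta\to0$. ∎

### Appendix A.4. Proof of Theorem 1

Put $\ell=\log p$. We work along an arbitrary sequence $j=j_n$ and omit $j$, so that all estimates are uniform in $j$.

**Step 1: logarithmic tail estimates.** For real martingale differences $d_i$ and $\nu\ge2$, Rio's inequality [21] states that

$$\Big\|\sum_id_i\Big\|_\nu^2\le(\nu-1)\sum_i\|d_i\|_\nu^2.\tag{A2}$$

Apply it to each coordinate of $D=\sum_r\sum_{i<r}g_{ir}$, first in $r$ and then in $i$. This gives $\|D\|_\ell\le C\ell\delta$. Hence, for fixed $s>0$,

$$\Pr(|D|>s\sqrt\ell)\le(C\delta\sqrt\ell/s)^\ell,$$

which by (C3) is smaller than every fixed power of $1/p$.

For fixed $a\in\mathbb R^d$, (C1) and (C2) give

$$\log\mathbb Ee^{\sqrt\ell\langle a,V\rangle}=\tfrac12\ell|a|^2\{1+O(\delta\sqrt\ell)\}.$$

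By the Gärtner–Ellis theorem [22], $V/\sqrt\ell$ satisfies a large deviation principle with speed $\ell$ and rate $|w|^2/2$. The bound on $D$ transfers it to $W/\sqrt\ell$. Thus

$$\ell^{-1}\log\Pr\{\rho(W)\ge y\sqrt\ell\}\to-y^2/2\qquad(y>0).\tag{A3}$$

By monotonicity, the convergence is locally uniform in $y$. This step does not use (C4).

Discard the tests with $q_j<p^{-2}$. This changes $\lambda$ and $\mathbb Ez^N$ by at most $1/p$. For the remaining tests, (A3) and (C4) give $\gamma\ell\le x^2\le5\ell$ for large $n$. We verify (R) for

$$T=\{\rho(W)^2-x^2\}/2.$$

**Step 2: the data near the threshold.** Fix $M$ and let $Q=\Pr(\cdot\mid T\ge-M)$. For large $n$, $\rho(W)=|W|$ on the conditioning event. That event has probability at least $e^{-2\ell}$, so Hölder's inequality gives

$$\mathbb E_Q|A|\le e^2\|A\|_\ell\quad\text{for every random variable }A.\tag{A4}$$

Put $\hat\Sigma=\sum_i\psi_i(\xi_i)\psi_i(\xi_i)^\top$. Under $Q$, in probability,

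$$|W|^2/x^2\to1,\qquad D=O(\ell\delta),\qquad\hat\Sigma\to I_d.\tag{A5}$$

The first statement follows from (A3), and the second from (A4). For the third, each entry of $\hat\Sigma$ is a sum of independent terms bounded by $\delta^2$, with total variance at most $d\delta^2$. By Bernstein's inequality [23], a fixed deviation has probability at most $2e^{-c/\delta^2}=o(e^{-2\ell})$.

**Step 3: resampling.** Given $L$, put

$$\varepsilon=\frac L{\gamma\ell},\qquad L_j=\varepsilon x_j^2\in[L,5L/\gamma].$$

Let $\xi^*$ be an independent copy of $\xi$. Independently for each $i$, set $\xi_i'=\xi_i^*$ with probability $\varepsilon$, and $\xi_i'=\xi_i$ otherwise. The same $\xi'$ is used for all tests. The pair $(\xi,\xi')$ is exchangeable. Primes denote statistics computed from $\xi'$, and $\mathcal F=\sigma(\xi)$.

For the linear part,

$$V'-V=-\varepsilon V+\sum_i\omega_i,\qquad\omega_i=\psi_i(\xi_i')-(1-\varepsilon)\psi_i(\xi_i).$$

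Given $\mathcal F$, the $\omega_i$ are independent, centered and bounded by $2\delta$. Their covariances sum to $\varepsilon\{I_d+(1-\varepsilon)\hat\Sigma\}$.

Define $\zeta_i=\langle W,\omega_i\rangle$. For each test this depends only on $\mathcal F$ and $\xi_i'$, so the vectors $(\zeta_{ij})_j$ are conditionally independent. By (A5), in $Q$-probability,

$$\sigma^2-2L_j\to0,\qquad\beta\le2\delta|W|\sigma^2\to0,\qquad\varepsilon\langle W,V\rangle-L_j\to0,\qquad V'-V\to0.$$

For the quadratic part, degeneracy gives $\mathbb E(D'\mid\mathcal F)=(1-\varepsilon)^2D$. Put

$$f_i(u)=\sum_{r\ne i}g_{ir}(u,\xi_r'),$$

where $g_{ir}(u,w)=g_{ri}(w,u)$ for $r<i$. We apply the Efron–Stein inequality [23] given $\mathcal F$, bounding each variance by the mean squared distance from the value at $\xi_i'=\xi_i$. This yields

$$\mathbb E\big\{|D'-(1-\varepsilon)^2D|^2\mid\mathcal F\big\}\le\varepsilon\sum_i\mathbb E\big\{|f_i(\xi_i^*)-f_i(\xi_i)|^2\mid\mathcal F\big\}.$$

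Unconditionally, the $\xi_r'$ with $r\ne i$ are independent, have their original laws, and are independent of $(\xi_i,\xi_i^*)$. Hence (A2) gives

$$\|f_i(\xi_i^*)-f_i(\xi_i)\|_{2\ell}^2\le C\ell\sum_{r\ne i}\sup|g_{ir}|^2.$$

Conditional expectation contracts $L^\ell$, so the Efron–Stein bound has $L^\ell$ norm at most $C\varepsilon\ell\delta^2$. Since $\varepsilon\ell$ is constant, (A4) gives

$$\mathbb E_Q|D'-D|\le C\varepsilon\ell\delta+C\sqrt{\varepsilon\ell}\,\delta=O(\delta).$$

Thus $D'-D\to0$ and $\langle W,D'-D\rangle=O(\delta\sqrt\ell)\to0$ in $Q$-probability.

The gradient of $\rho^2/2$ is 1-Lipschitz and equals $W$ on the conditioning event. Therefore

$$|T'-T-\langle W,W'-W\rangle|\le\tfrac12|W'-W|^2.$$

Combining these estimates gives $T'-T+L_j-S\to0$ in $Q$-probability. This proves (R), and Lemma 3(ii) gives (5).

**Step 4: generating function and variance.** Property (R) passes to every sequence of subfamilies of the tests. Hence (5) holds uniformly over subfamilies. Retain each test independently with probability $1-z$. The probability that no retained test rejects is $\mathbb Ez^N$, and the retained levels have expected sum $(1-z)\lambda$. Jensen's inequality gives (4).

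Finally, for $0<s<1$,

$$(1-s)^N\le1-sN+\tfrac12s^2N(N-1).$$

With (4), this implies $\mathbb EN(N-1)\ge\lambda^2-s\lambda^3/3-o(1)$. Letting $s\downarrow0$ proves the variance bound. ∎

### Appendix A.5. Proof of Theorem 2

Put $\ell=\log p$, so that $x^2\sim2\ell$. In the notation of Appendix A.1, let $V=\sum_i\psi_i(U_i)$. Since $\mathbb E(U_i\mid R)=R_i/(n+1)$, the vector $W^\circ=\mathbb E(V\mid R)$ satisfies $|W^\circ|^2=nH/(n+1)$. With $x_\circ=x\sqrt{n/(n+1)}$, we have $q=\Pr(|W^\circ|\ge x_\circ)$.

By passing to subsequences, it suffices to treat two cases.

**Case 1: $\ell=o(m)$.** Lemma 1 gives (C1)–(C3). By (A3), $q=p^{-1+o(1)}$, so (C4) holds as well. Theorem 1 applies, and it remains to bound $pq$.

Appendix A.4 established (R). By Lemma 3(i), the conditional law of $x(|W^\circ|-x_\circ)$ given $H\ge x^2$ converges to the standard exponential law. Fatou's lemma gives

$$\mathbb E(|W^\circ|-x_\circ)_+^3\ge\{6-o(1)\}\,q\,x^{-3}.\tag{A6}$$

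Pinelis [24, Theorem 4.1 of the arXiv version] proved the following. If $f$ is even with convex second derivative and $A$ is positive semidefinite, then

$$\mathbb Ef\big(\sqrt{\epsilon^\top A\epsilon}\big)\le\mathbb Ef\big(\sqrt{G^\top AG}\big),$$

where $\epsilon$ is a vector of independent uniform signs and $G$ is standard Gaussian.

The variable $\sqrt{12}(U_i-\frac12)$ has the law of $\sqrt3\sum_{k\ge1}2^{-k}\epsilon_{ik}$. Truncating this series and passing to the limit, we may apply the inequality to $|V|$ with $f(u)=(|u|-x_\circ)_+^3$. Together with conditional Jensen, it gives

$$\mathbb E(|W^\circ|-x_\circ)_+^3\le\mathbb E(|V|-x_\circ)_+^3\le\mathbb E(\chi_d-x_\circ)_+^3\sim6x^{-3}\Pr(\chi_d\ge x_\circ).$$

Since $x^2-x_\circ^2=x^2/(n+1)\to0$, the last probability is asymptotic to $1/p$. Comparison with (A6) proves $pq\le1+o(1)$.

**Case 2: $\ell\ge cm$.** For a unit vector $e$, put $a_i=\langle e,v_i\rangle$. Then $\sum_ia_i^2=1$, $a_i^2\le1/m$ and $\sum_ia_i^4\ge c/m$. For the one-versus-rest statistic, the last bound holds because $m$ of the $a_i^2$ are at least $1/(2m)$. For the Kruskal–Wallis statistic, it follows from $\sum_ia_i^4\ge1/n$ and $m\asymp n$.

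The product formula for $\sinh$ gives

$$\log\frac{\sinh y}y\le\frac{y^2}6-\frac{cy^4}{1+y^2}.$$

Apply this with $y=\sqrt3\,ta_i$ to the moment generating function of $\langle e,V\rangle$. Conditional Jensen and Chernoff's bound at parameter $t$ yield, for all $t>0$ and in either case,

$$\Pr(\langle e,W^\circ\rangle\ge t)\le\exp\Big\{-\frac{t^2}2-\frac{ct^4}{m+t^2}\Big\}.\tag{A7}$$

For $\eta\in(0,1/2)$, choose finitely many unit vectors $e$ such that $\max_e\langle e,w\rangle\ge(1-\eta)|w|$ for all $w$. Use (A7) with $t=(1-\eta)x_\circ$. In the present case $t^2\ge cm$, so there is $c_1>0$, independent of $\eta$, such that

$$q\le C_\eta\,p^{-(1+c_1)(1-\eta)^2+o(1)}.$$

Taking $\eta$ small shows that $pq\to0$. The variance bound is then trivial, and $\Pr(\mathrm{FD}>0)\le pq\to0$.

In both cases,

$$\Pr(\mathrm{FD}>0)\le1-(1-q)^p+o(1),\qquad pq\le1+o(1).$$

The value $1-(1-q)^p$ is attained by $p$ independent null predictors. This proves (6). ∎

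### Appendix A.6. Proof of Theorem 3

Lemma 1 gives (C1)–(C3). The levels are at most $-\log(1-\alpha)/p$, so (C4) holds for large $p$ with $\gamma=1/2$. Since $\prod_j(1-q_j)\ge1-\alpha$, the result follows from (5). ∎
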